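# Dynamical mean field theory of non-monotonic associative memory over an infinite time horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-monotonic transfer functions improve retrieval in Hebbian associative memories, at the price of the usual energy function. Kabashima and Mimura derived a dynamical mean-field theory (DMFT) for such networks by a saddle-point calculation over a fixed number of discrete steps. We prove that this theory is exact **uniformly over all times** whenever its own solution converges to an exponentially stable state. The result holds for binary patterns, in discrete and continuous time, and assumes nothing about the stability of the finite network. We verify the hypothesis for Morita's transfer function at small load, and for an explicit family at all loads up to 0.15. For the states of self-consistent signal-to-noise analysis, we give a necessary and sufficient stability criterion and show that they cannot have several branches. We also determine the long-time feedback kernel, which decays exponentially at a stable state.

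## I. Introduction

The Hopfield model stores $p=\alpha N$ random patterns in the couplings of $N$ neurons [1]. Its energy function permits an equilibrium analysis, which predicts retrieval up to $\alpha\simeq0.138$ [2]. Morita found that non-monotonic neurons do considerably better [3]. Their stationary states were then studied geometrically [4] and by self-consistent signal-to-noise analysis (SCSNA) [5]. Recently, Kabashima and Mimura [6] derived DMFT equations for the synchronous dynamics and used them to discuss capacity, self-feedback and fixed points.

These applications involve an exchange of limits. DMFT takes $N\to\infty$ at a fixed time, whereas retrieval concerns $t\to\infty$ in a given network. A single unstable direction that is invisible at fixed times could destroy the memory after a time of order $\log N$.

For fixed horizons, rigorous DMFT is well established [7–11]. Existing long-time results use additional structure:

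- Celentano, Cheng and Montanari [9] derive stationary equations from a convergent DMFT, and identify the limit with the finite-dimensional minimizer for convex losses.
- Fan et al. [12] treat reversible diffusions under a mixing assumption on the finite system.
- Han [13] treats nonconvex gradient descent with many samples per dimension.
- Chen, Giapitzakis and Shen [14] reach polynomial times in a spherical model by spectral methods.

Closest in spirit is Celentano's proof of local convexity near message-passing iterates [15]. It relies on a Gaussian comparison inequality for a symmetric Hessian. Here the disorder is binary and the Jacobian is not symmetric.

In this work we show that stability within DMFT is by itself enough to exchange the limits. To our knowledge, this is the first all-time mean-field theorem for the model. The proof has two parts. We first show that the finite network has no linear instability that DMFT misses. We then control the small sets of neurons on which linearization fails.

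Section II defines the model and Section III states the main theorem. Section IV gives examples and results on stationary states, and Section V discusses the scope. The proofs are in the appendices.

## II. Associative memory model

Let the patterns $\boldsymbol\xi^\mu$ be independent and uniform on $\{\pm1\}^N$, with $p/N\to\alpha\in(0,\infty)$. We assume that the transfer function $f$ is odd and that $f'$ is bounded and Lipschitz. This includes Morita's function with the parameters used in [6],

$$f(x)=\tanh(25x)\,\frac{1-0.5\,e^{15(|x|-0.5)}}{1+e^{15(|x|-0.5)}}.\tag{1}$$

By oddness we may take the target pattern to be $\mathbf 1$. The Hebbian matrix with zero diagonal is then

$$J=N^{-1}\mathbf 1\mathbf 1^\top+XX^\top-(p/N)I,$$

where the $N\times(p-1)$ matrix $X$ has independent uniform entries $\pm N^{-1/2}$. The cue $\mathbf s\in\{\pm1\}^N$ is fixed independently of $X$, and its overlap with the target tends to $M^0$. The dynamics is

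$$\partial\mathbf a=-\mathbf a+Jf(\mathbf a),\qquad \mathbf a(0)=c_0\mathbf s+c_1J\mathbf s,\tag{2}$$

with readout $\operatorname{sign}\mathbf a$. For a step size $\gamma\in(0,1]$, time runs over $\gamma\mathbb N$ and $\partial\mathbf a(t)=[\mathbf a(t+\gamma)-\mathbf a(t)]/\gamma$. For $\gamma=0$, $\partial$ is the time derivative. The protocol of [6], after its first step, has $c_0=0$ and $c_1=\gamma$.

Vectors carry the norm $\|\mathbf v\|=N^{-1/2}|\mathbf v|$ and random variables the $L^2$ norm. We write $\|\cdot\|_T$ for the $L^2$ norm in time over $[0,T]$, and $W_2$ for the Wasserstein distance. A mode $\partial v=(w-1)v$ fails to decay exactly when $w$ lies in

$$\Omega=\{|1-\gamma+\gamma w|\ge1\}\quad(\gamma>0),\qquad \Omega=\{\operatorname{Re}w\ge1\}\quad(\gamma=0).$$

## III. DMFT

To define stability, we write DMFT as an autonomous equation in a Hilbert space. Related operator descriptions are used for wide neural networks [16].

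Let $s=\pm1$ have mean $M^0$, and put $\mathcal F_0=\sigma(s)$ and $L^2(\mathcal F_{-1})=\{0\}$. Given $\mathcal F_k$, let $V$ map $L^2(\mathcal F_k)\ominus L^2(\mathcal F_{k-1})$ isometrically onto a space of centered jointly Gaussian variables independent of $\mathcal F_k$. Adjoining these variables gives $\mathcal F_{k+1}$. Thus $V$ is an isometry of $H=L^2(\mathcal F_\infty)$ onto a Gaussian subspace of $H$. Define

$$\mathcal J=\mathbb E+VV^*+\sqrt\alpha\,(V+V^*),$$

$$\partial a=-a+\mathcal Jf(a),\qquad a(0)=c_0s+c_1\mathcal Js.\tag{3}$$

The vector field is globally Lipschitz, so (3) is well posed for every $\gamma\in[0,1]$.

To identify (3), consider any finite iteration $x^j=F_j(s,\mathcal Jx^0,\dots,\mathcal Jx^{j-1})$ with Lipschitz $F_j$. We call it a *program*, and the $x^j$ *program variables*. A program can also be run coordinatewise in the network, with $\mathbf s,J$ in place of $s,\mathcal J$.

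Put $u^j=(\sqrt\alpha+V^*)x^j$ and $\phi^j=Vu^j$. Inductively, $x^j$ is a function of $s$ and the earlier $\phi^l$. Gaussian integration by parts gives $V^*x^j=\sum_{l<j}G(j,l)u^l$, where $G(j,l)=\mathbb E[\partial x^j/\partial\phi^l]$ for continuously differentiable programs. Hence $u=\sqrt\alpha(I-G)^{-1}x$, and

$$\begin{gathered}\mathcal Jx^j=\mathbb Ex^j+\phi^j+\sum_{l<j}\Lambda(j,l)x^l,\qquad \Lambda=\alpha G(I-G)^{-1},\\ C=\operatorname{Cov}\phi=\alpha(I-G)^{-1}Q(I-G^\top)^{-1},\qquad Q(j,l)=\mathbb E[x^jx^l].\end{gathered}\tag{4}$$

For $\gamma>0$, Eqs. (3) and (4) are the main result of [6].

Program variables are dense in $H$. Indeed, they are closed under Lipschitz maps and, by (4), under $V$. Their closure therefore contains each $L^2(\mathcal F_k)$.

An equilibrium $a_*$ of (3) is called *stable* if $\|a(t)-a_*\|\le Ce^{-ct}\|a(0)-a_*\|$ for some $C,c>0$ and all $a(0)$ in a neighborhood of $a_*$ in $H$.

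**Theorem 1.** *Suppose that the solution of (3) converges to a stable equilibrium $a_*$. Then for every $k$,*

$$\sup_{t_1,\dots,t_k\ge0}W_2\Big(\frac1N\sum_{i=1}^N\delta_{(s_i,a_i(t_1),\dots,a_i(t_k))},\ \operatorname{Law}\big(s,a(t_1),\dots,a(t_k)\big)\Big)\longrightarrow0\tag{5}$$

*in probability. If the law of $a_*$ has support $\mathbb R$, then with probability tending to one the network also converges exponentially fast to an exact fixed point. The empirical law of that fixed point tends to the law of $a_*$.*

In particular, the output overlap and the two-time correlation converge uniformly in time. The proof is given in Appendices A–C.

For an equilibrium, put $x_*=f(a_*)$ and $\phi_*=V(\sqrt\alpha+V^*)x_*$. The variable $\phi_*$ is the limit of the noise along any trajectory converging to $a_*$. We call $a_*$ *history-free* if $x_*\ne0$ and $x_*$ is a function of $\phi_*$. This is the ansatz of SCSNA.

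## IV. Results

### A. Retrieval for all times

**Theorem 2.** *The solution of (3) converges to a stable equilibrium, and hence (5) holds, in the following cases.*

*(a) The zero-load equation $\partial a=-a+\mathbb Ef(a)$, $a(0)=c_0s+c_1M^0$, converges to a constant $m_0\ne0$ with $f'(m_0)\notin\Omega$, and $\alpha$ is small enough. The limit $a_*$ is then history-free. This case covers (1) with the protocol of [6], $\gamma=0.1$, any $M^0>0$, and $\alpha<\alpha_0(M^0)$.*

*(b) We have $\gamma=0$, $0<\alpha\le0.15$, $-5\le f'\le15$, and $f(x)=6-5x$ for $x\ge0.31$. The initial state is $a(0)=s$, with $M^0$ close enough to $1$. In this case $\mathbb P(a_*\le0)\le10^{-9}$.*

An example for (b) is the odd extension of $\min(15x,6-5x)$, $x\ge0$, with its corner rounded. It is a continuous variant of the function in [4]. Thus the hypothesis of Theorem 1 is met beyond the predicted Hopfield capacity. The proof is in Appendix E.

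### B. Self-feedback at long times

Put $d=f'(a_*)$. For large complex $w$, let $\hat G,\hat\Lambda$ be the solution, vanishing at infinity, of

$$\hat G=\mathbb E\chi,\qquad \chi=\frac d{w-\hat\Lambda d},\qquad \hat\Lambda=\frac{\alpha\hat G}{1-\hat G}.\tag{6}$$

**Theorem 3.** *Let $\gamma>0$ and $a(t)\to a_*$. For each lag $l\ge1$, $\Lambda(j,j-l)\to\lambda_l$ as $j\to\infty$, where*

$$\sum_{l\ge1}\lambda_l(1-\gamma+\gamma w)^{-l}=\hat\Lambda(w).$$

*In particular, $\lambda_1=\alpha\gamma\,\mathbb Ed$. If $a_*$ is stable, then $\lambda_l$ decays exponentially.*

Reference [6] proposes a power law $\Lambda(j,l)\propto j^{-1}(j/l)^U$ with a constant $U$. This vanishes at every fixed lag, so it cannot describe the kernel when $\mathbb Ed\neq0$. Its derivation replaces $C$ by a rank-one limit before inversion, which determines only the row sums of $G$. The integrated feedback found in [6] is confirmed below.

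### C. Relation to the equilibrium analysis

**Theorem 4.** *A history-free equilibrium has the form $x_*=g(m+\phi_*)$, $a_*=m+\phi_*+\Lambda_*x_*$, with $\phi_*\sim\mathcal N(0,\sigma^2)$. The function $g$ is locally absolutely continuous, and*

$$\begin{gathered}g(y)=f(y+\Lambda_*g(y)),\qquad m=\mathbb Eg,\qquad U=\mathbb Eg',\\ \sigma^2=\frac{\alpha\,\mathbb Eg^2}{(1-U)^2},\qquad \Lambda_*=\frac{\alpha U}{1-U},\end{gathered}\tag{7}$$

*where the averages are taken at $m+\phi_*$. Moreover, $\alpha\,\mathbb Eg'^2\le(1-U)^2$, and $a\mapsto a-\Lambda_*f(a)$ is a homeomorphism of $\mathbb R$. In particular, the law of $a_*$ has support $\mathbb R$. If $a_*$ is stable, then $\hat\Lambda(1)=\Lambda_*$.*

Equations (7) are those of SCSNA [5]. The simulations of [6] indicate that, when the equation for $g$ has several branches, the selected branch depends on history. Theorem 4 shows that this is unavoidable. No rule that selects among several branches using $m+\phi_*$ alone, such as the Maxwell rule, can describe the limit of a DMFT trajectory.

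### D. Stability of retrieval states

Let $\Sigma$ and $\mathcal A$ be the supports of the laws of $d$ and $a_*$. For $F(w)=\sum_jF_jw^{-j}$ analytic near $\Omega\cup\{\infty\}$, write $[F]=\sum_jF_j(1+\partial)^{-j}$, where the inverse is taken with zero initial value. This causal filter converges on bounded time intervals. By Plancherel's theorem, its norm for $\|\cdot\|_T$ is at most $\sup_\Omega\|F\|$.

**Theorem 5.** *A history-free equilibrium is stable if and only if the following three conditions hold.*

*(i) The function $\hat G$ continues analytically to a neighborhood of $\Omega$. For $w\in\Omega$ and $\delta\in\Sigma$, we have $\hat G\ne1$, $w\ne\hat\Lambda\delta$, and*

$$\kappa(w):=\frac{\alpha\,\mathbb E|\chi|^2}{|1-\hat G|^2}<1.$$

*(ii) With $\hat x=x_*/\|x_*\|$, $Z=V\hat x$ and $e=(1,Z,\hat x)^\top$,*

$$\det\big(I-\mathbb E[\chi ee^\top]B\big)\ne0\ \text{ on }\Omega,\qquad B=\begin{pmatrix}1&0&0\\0&1&\sqrt\alpha\\0&\sqrt\alpha&-\hat\Lambda\end{pmatrix}.$$

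*(iii) There is $K$ such that, for all $T$ and all $b\in\mathcal A$, real square-integrable signals obeying*

$$v=h+[\hat\Lambda/w]\big(f(b+v)-f(b)\big)\tag{8}$$

*satisfy $\|v\|_T\le K\|h\|_T$.*

Here $Z$ is a standard Gaussian proportional to $\phi_*$, so (i) and (ii) involve only one-dimensional Gaussian integrals. Condition (i) is a frequency-dependent de Almeida–Thouless condition, and (ii) excludes isolated eigenvalues. Condition (iii) says that one neuron recovers from a large disturbance. It holds, for example, if $\|f'\|_\infty\sup_\Omega|\hat\Lambda/w|<1$. Theorems 3–5 are proved in Appendix D.

## V. Summary and discussion

When the DMFT of [6] predicts convergence to a stable state, the finite network follows the prediction forever. This holds also for Morita's continuous-time dynamics. Proposition C below shows that stability in DMFT is equivalent to dimension-free local contraction of the network. For history-free states, Theorem 5 decides this property.

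We do not obtain a rate in $N$, and we do not treat chaotic or marginally stable trajectories. We also do not prove the numerical capacity $0.36$ reported in [6], or claim that the states with several branches observed there are stable. Whether the two limits commute for those states remains open.

## Appendix A: Comparison of the network with the operator $\mathcal J$

We use two known facts about a matrix $X$ with independent $\mathcal N(0,1/N)$ entries.

**Fact 1** (state evolution [7–10]). For every program, the empirical law of $(\mathbf s,J\mathbf x^0,\dots,J\mathbf x^k)$ converges in $W_2$, in probability, to the law given by (4). That of $(X^\top\mathbf x^j)_{j\le k}$ converges likewise to a Gaussian law. Let $\Pi,\Pi'$ project onto the spans of the $\mathbf x^j$ and of the $X^\top\mathbf x^j$. Given all $X^\top\mathbf x^j$ and $XX^\top\mathbf x^j$, the matrix $(1-\Pi)X(1-\Pi')$ is distributed as the same compression of an independent copy of $X$.

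**Fact 2** (strong asymptotic freeness [17]). Let $D$ be deterministic and diagonal, with entries in a compact set $\Sigma$ and limiting empirical law of support $\Sigma$. For a self-adjoint polynomial $A$ in $XX^\top$ and $D$, the limits $\tau_k=\lim N^{-1}\operatorname{tr}A^k$ exist in probability and depend only on $A$, $\alpha$ and that law. Moreover, $\|A\|\to\lim_k\tau_{2k}^{1/2k}$ in probability.

Put $Y=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. We call its first $N$ coordinates neuron coordinates and the others pattern coordinates. Let $E$ project onto the former, and let $Y^g$ be the Gaussian version of $Y$.

### 1. Replacement of the patterns

The following lemma uses the soft-minimum form of Lindeberg's method, as in [18].

**Lemma A.** *Fix $k$ and $L$. Let $\mathcal S_N$ be a nonempty deterministic set of tuples $(\mathbf v^j,\mathbf y^j)_{j\le k}$ with entries in $[-L,L]$. Put $\mathcal E(Y)=\inf_{\mathcal S_N}\sum_j\|Y\mathbf v^j-\mathbf y^j\|^2$. Then $\mathcal E(Y)-\mathcal E(Y^g)\to0$ in probability.*

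*Proof.* Rounding to a grid of mesh $\varepsilon$ changes $\sqrt{\mathcal E}$ by $O(\varepsilon)$ with high probability, and leaves at most $e^{C_\varepsilon N}$ tuples. Put

$$\mathcal H=\sum_j|Y\mathbf v^j-\mathbf y^j|^2,\qquad F=-(\beta N)^{-1}\log\sum e^{-\beta\mathcal H}.$$

Then $F$ is within $C_\varepsilon/\beta$ of the rounded minimum. Also, $\sqrt{\mathcal E(Y^g)}$ concentrates, being Lipschitz in $Y^g$. It therefore suffices to compare $\mathbb E\psi(F)$ for functions $\psi$ with three bounded derivatives.

Replace the entries of $X$ one at a time. Let $r_i\in\mathbb R^k$ collect the residuals in coordinate $i$, and let $\langle\cdot\rangle$ be the Gibbs average. The third derivative of $\psi(F)$ in $X_{i\mu}$ is at most $CN^{-1}\langle1+|r_i|^3+|r_\mu|^3\rangle$. The first two moments of the entries agree. The total error is therefore $O(N^{-0.35})$, provided that

$$\mathbb E\langle|r_i|^6\rangle\le CN^{0.3}\tag{A1}$$

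for all interpolating matrices. These have independent centered $O(N^{-1/2})$-subgaussian entries.

Let $\omega$ be row $i$ of $Y$, and let $Y'$ be $Y$ with row and column $i$ set to zero. Write $\mathcal H=\mathcal H'+|r_i|^2+\ell+q$, where $\mathcal H'$ does not involve $\omega$, $0\le q\le C|\omega|^2$, and

$$\ell=2\sum_jv_i^j\,\omega\cdot(Y'\mathbf v^j-\mathbf y^j).$$

We have $\|Y'\|\le C$ except with exponentially small probability. On this event, $\ell$ and $r_i$ are $O(1)$-subgaussian in $\omega$ for each tuple. With $\langle\cdot\rangle'$ the average for $\mathcal H'$, Jensen's inequality gives

$$\langle1_{\{|r_i|^2>N^{0.1}\}}\rangle\le e^{-\beta N^{0.1}}\,\langle e^{-\beta\ell}\rangle'\,e^{\beta\langle|r_i|^2+\ell+q\rangle'}.$$

By exponential moment bounds, the last two factors are at most $e^{CN^{0.05}}$ outside an event of probability $Ce^{-cN^{0.05}}$. Since $|r_i|\le C\sqrt N(1+|\omega|)$, (A1) follows. ∎

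The convergence of empirical laws in Fact 1 now extends to binary $X$. Take for $\mathcal S_N$ the bounded tuples whose empirical law, jointly with the marks $(E_{ii},s_i)$, is within $\varepsilon$ of the Gaussian limit. Truncating the Gaussian program gives $\mathcal E(Y^g)=O(\varepsilon^2)$. Hence some tuple in $\mathcal S_N$ solves the binary program up to errors $O(\varepsilon)$. By Lipschitz continuity, it is within $O(\varepsilon)$ of the exact solution.

To prove convergence in probability, it suffices to find almost sure convergence along a further subsequence of any subsequence. We may thus fix a *typical sequence* of realizations, on which $\|Y\|$ is bounded and any prescribed countable family of the limits used here holds. By separability, we may include all programs. We also include Lemma A for the sets defined by integer $L$ and by a countable base of $W_2$ balls.

By density, each $y\in H$ is then *represented* by a sequence of vectors $\mathbf y$, unique up to $o(1)$ in norm. It is obtained from programs that approximate $y$ ever more closely, slowly in $N$. Representation preserves joint laws, commutes with Lipschitz maps, and takes $\mathcal J$ to $J$.

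### 2. Operator norms

Fix $a_*\in H$. For $\delta\in\Sigma$, a sequence *localized at $\delta$* is $\zeta_n=1_{S_n}/\sqrt{\mathbb P(S_n)}$, where $\mathbb P(S_n)\to0$ and $\sup_{S_n}|d-\delta|\to0$. A sequence of coordinate sets $S$ is *null* if $|S|=o(N)$.

**Proposition A.** *On a typical sequence, let $\mathbf b\in\mathcal A^N$ be any representative of $a_*$, and put $D=\operatorname{diag}f'(\mathbf b)$. For every real noncommutative polynomial $P$:*

*(a) $\limsup\|P(J,D)\|\le\|P(\mathcal J,d)\|$.*

*(b) The limit $\pi_P(\delta)=\lim_n\langle\zeta_n,P(\mathcal J,d)\zeta_n\rangle$ exists and is a polynomial in $\delta\in\Sigma$. For every null $S$, $\|1_S(P(J,D)-\pi_P(D))1_S\|\to0$.*

*Proof.* Take limits along an arbitrary free ultrafilter. Work in the Hilbert space of bounded sequences of vectors, modulo those whose norm tends to zero. Call $\mathbf v$ *spread* if $1_S\mathbf v=0$ for all null $S$. Equivalently, $\mathbf v$ is the limit of its coordinatewise truncations. A bounded diagonal matrix whose diagonal tends to zero in $\|\cdot\|$ annihilates spread vectors.

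Extend $J$ and $D$ by zero to the pattern coordinates. If $\mathbf y$ represents an element of $H$, then $W\mathbf y$ is spread for every word $W$ in $Y,E,D$, by Fact 1 and its binary version. Fix program variables $a^{(k)}\to a_*$.

*Step 1: null sets.* For a deterministic set $S$, put

$$Y^S=1_{S^c}Y1_{S^c},\qquad \Gamma=1_{S^c}Y1_S,\qquad D^{S,k}=\operatorname{diag}f'(\mathbf a^{S,k}),$$

where $\mathbf a^{S,k}$ is the $k$th program run with $Y^S$. A word $W$ in $Y^S,E,D^{S,k}$ is independent of $\Gamma$. Let $\Delta_W$ be diagonal on $S$, with $i$th entry $N^{-1}\sum_lW_{ll}$. The sum runs over the $l\notin S$ of type opposite to $i$.

Put $\eta=C\sqrt{\varepsilon\log(1/\varepsilon)}$. Almost surely for large $N$, simultaneously for $|S|,|S'|\le\varepsilon N$ and $k\le N$,

$$\|1_SY1_S\|\le\eta,\qquad\|1_{S'}W\Gamma\|\le\eta\|W\|,\qquad\|\Gamma^\top W\Gamma-\Delta_W\|\le\eta\|W\|.\tag{A2}$$

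Indeed, for fixed unit test vectors each bound fails with probability at most $2e^{-c\eta^2N}$. The first two are subgaussian tail bounds and the third is the Hanson–Wright inequality [19]. The sets, the values of $k$ and the points of $1/4$-nets number at most $e^{C'\varepsilon\log(1/\varepsilon)N}$. We include (A2), for all words and small rational $\varepsilon$, in typicality.

Now let $S$ be null. Program vectors and their images under $Y$ are spread, so $\mathbf a^{S,k}$ represents $a^{(k)}$. Choose $k=k_N\le N$ growing so slowly that the diagonal of $D^{S,k}-D$ tends to zero in norm. By (A2), every vector in the range of $W\Gamma$ is spread. We may therefore replace $D^{S,k}$ by $D$ in $W\Gamma$, one letter at a time. The normalized traces in $\Delta_W$ keep their limits when $Y^S,D^{S,k}$ are replaced by $Y,D$.

Given any word $W$ in $Y,E,D$, insert $1=1_S+1_{S^c}$ between its letters and apply (A2) to each excursion from $S$. This yields

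$$1_SW1_S=p_W(D,E)1_S,\tag{A3}$$

where the polynomial $p_W$ does not depend on $S$.

For $\boldsymbol\zeta$ with null support, all $W\boldsymbol\zeta$ are orthogonal to $\mathbf 1$, because $W^\top\mathbf 1$ is spread. Thus $J$ acts as $XX^\top-\alpha$ on their neuron parts, and (A3) applies to $P(J,D)$.

Represent a localized sequence $\zeta_n$, and let $n$ grow slowly with $N$. This gives a unit vector with null support on which $D=\delta$. It identifies every subsequential limit of $\langle\zeta_n,P(\mathcal J,d)\zeta_n\rangle$ with the polynomial in (A3), and proves (b).

Clearly $|\pi_P|\le\|P(\mathcal J,d)\|$ on $\Sigma$. Applying (b) to singletons gives

$$\lim N^{-1}\operatorname{tr}P(J,D)\le\|P(\mathcal J,d)\|.\tag{A4}$$

This step is equally valid for Gaussian $X$.

*Step 2: an excess eigenvector is spread.* Put $A=P^*P$ and $\lambda_0=\|A(\mathcal J,d)\|$. If (a) fails, top eigenvectors give a unit vector $\mathbf v$ with $A(J,D)\mathbf v=\lambda\mathbf v$ and $\lambda>\lambda_0$.

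For a word $W$ and a vector $\boldsymbol\zeta$ with null support, we claim that

$$\langle W\boldsymbol\zeta,A^jW\boldsymbol\zeta\rangle\le C\lambda_0^j\qquad(j\ge1),$$

where $A$ acts as zero on pattern coordinates. If $\boldsymbol\zeta$ lives on neuron coordinates, this follows from (b). If it lives on pattern coordinates, the polynomial in (A3) is a constant there. That constant is the average diagonal entry of $W^\top A^jW$ over those coordinates. It is at most $C\lim N^{-1}\operatorname{tr}A^j$, so (A4) applies.

The left side is at least $\lambda^j\langle\mathbf v,W\boldsymbol\zeta\rangle^2$. Letting $j\to\infty$ gives $\langle\mathbf v,W\boldsymbol\zeta\rangle=0$. Hence every $W\mathbf v$ is spread.

*Step 3: transfer to Gaussian patterns.* Consider $\mathbf v$, $\mathbf b$, $\mathbf 1$, the vectors in the programs for the $a^{(k)}$, and their images under all words. This is a countable family of spread vectors. Truncate finitely many of them, apply Lemma A to a small ball around their limiting joint law, and diagonalize. We obtain vectors with the same joint laws that satisfy the same relations with $Y^g$ in place of $Y$.

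Joint laws determine all coordinatewise relations. The copies of the program vectors are therefore the Gaussian program vectors, and the copy of $\mathbf b$ represents $a_*$. We may thus assume that $X$ is Gaussian, that $A(J,D)\mathbf v=\lambda\mathbf v$, and that every $W\mathbf v$ is spread.

*Step 4: Gaussian conditioning.* The represented copy of $H$ is invariant under $J$ and $D$. Since $\lambda>\lambda_0$, it is orthogonal to $\mathbf v$, and hence to each $\mathbf y=W\mathbf v$ with $W$ a word in $J,D$.

Fix $k$. We may assume that the $x^j$ multiplied in the $k$th program are linearly independent in $H$, by replacing redundant products with linear combinations. The $u^j$ are then independent too. Their Gram matrix is the limit of that of the $X^\top\mathbf x^j$. Consequently,

$$\Pi\mathbf y=0,\qquad\Pi'X^\top\mathbf y=0,\qquad\Pi XX^\top\mathbf y=0.\tag{A5}$$

With an independent copy $X'$, put

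$$\tilde X=(1-\Pi)X(1-\Pi')+\Pi X'+(1-\Pi)X'\Pi',\qquad\tilde J=\tilde X\tilde X^\top-\alpha.$$

Let $\tilde D$ carry the $N$ quantiles of $d$, ordered like the entries of $f'(\mathbf a^{(k)})$. By Fact 1, $\tilde X$ has independent $\mathcal N(0,1/N)$ entries and is independent of $\tilde D$. So Fact 2 applies, with limits that do not depend on $k$.

The matrix $X-\tilde X$ has bounded rank, and the limiting norm of the diagonal of $D-\tilde D$ vanishes as $k\to\infty$. Hence (A4) gives $\tau_j\le\lambda_0^j$, and Fact 2 gives $\lim\|A(\tilde J,\tilde D)\|\le\lambda_0$.

By Fubini's theorem, we may draw $X'$ after $\mathbf v$ is fixed. The bounded-rank projections $\Pi'X'^\top\mathbf y$ and $\Pi X'X^\top\mathbf y$ then vanish. With (A5), this gives $\tilde J\mathbf y=J\mathbf y$. Since $\mathbf y$ is spread, also $\tilde D\mathbf y\to D\mathbf y$ as $k\to\infty$. Therefore $A(\tilde J,\tilde D)\mathbf v\to\lambda\mathbf v$, which contradicts $\lambda>\lambda_0$. ∎

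## Appendix B: Linear response at an equilibrium

The linearization of (3) decays exponentially if and only if

$$R(w)=(w-\mathcal Jd)^{-1}\ \text{ exists for all }w\in\Omega.\tag{L}$$

**Lemma B.** *For any equilibrium, (L) implies condition (i) of Theorem 5. Conversely, (i) implies that $w-\mathcal Jd$ is Fredholm of index zero on $\Omega$.*

*Proof.* For bounded $h$, the operator $V^*hV-\mathbb Eh$ is compact. Indeed, its matrix entries are $\mathbb E[h(z_iz_j-\delta_{ij})]$ with independent standard Gaussians $z_i$. These are square summable by Bessel's inequality.

Put $\rho=(w-\hat\Lambda d)^{-1}$ and $\theta=\sqrt\alpha/(1-\hat G)$. Multiplying out gives, modulo compact operators,

$$(w-\mathcal Jd)\rho=(1-\theta V^*\chi)(1-VV^*\chi)(1-\theta V\chi).\tag{B1}$$

A localized sequence tends weakly to zero. It also satisfies $V^*h\zeta_n\to0$ for bounded $h$, because unit Gaussians are bounded in $L^4$. Up to $o(1)$, the product of the first two factors in (B1) thus fixes $\zeta_n$ and maps $(\theta V+\hat\Lambda)\zeta_n$ to $\sqrt\alpha V\zeta_n=\mathcal J\zeta_n+o(1)$. For large $w$, it follows that

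$$R\zeta_n=\rho\zeta_n+\rho Vy_n+o(1),\qquad R\mathcal J\zeta_n=\hat\Lambda\rho\zeta_n+\rho Vy_n'+o(1),\tag{B2}$$

with $y_n,y_n'$ bounded in $H$. Extending $\pi$ to norm limits of polynomials, we obtain

$$\pi_R(\delta)=\frac1{w-\hat\Lambda\delta},\qquad\pi_{R\mathcal J}(\delta)=\frac{\hat\Lambda}{w-\hat\Lambda\delta}.\tag{B3}$$

Assume (L). The set $\Omega$ is connected and unbounded, so near it $R$ is locally a uniform limit of polynomials in $\mathcal Jd$. Hence $\pi_R$ and $\pi_{R\mathcal J}$ are analytic there. So are

$$\hat G=\mathbb E[d\,\pi_R(d)]\qquad\text{and}\qquad \frac{\alpha\hat G^2}{1-\hat G}=\mathbb E[d\,\pi_{R\mathcal J}(d)].$$

This forces $\hat G\ne1$. The identities (6) and $(w-\hat\Lambda\delta)\pi_R(\delta)=1$ persist by continuation.

Suppose that $\kappa(w)=1$ somewhere on $\Omega$, and localize $\zeta_n$ at some $\delta\ne0$. The vectors $(\theta V\chi)^j\zeta_n$ are asymptotically orthogonal, and for $j\ge1$ they have a common positive limiting norm. The sum of the first $M$ has norm of order $\sqrt M$, while its image under $1-\theta V\chi$ stays bounded. For large $M$ this contradicts (B1) and (L). Since $\kappa(\infty)=0$, (i) follows.

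Conversely, assume (i). Modulo compact operators, $\theta V^*\chi$ and $\theta V\chi$ have spectral radius at most $\sqrt\kappa<1$, and $(VV^*\chi)^2=\hat G\,VV^*\chi$. Each factor in (B1) is therefore Fredholm. The index is zero by continuity from infinity. ∎

## Appendix C: Proof of Theorem 1

Fix a typical sequence and a representative $\mathbf a_*\in\mathcal A^N$ of an equilibrium $a_*$.

**Proposition C.** *The following are equivalent.*

1. *The equilibrium $a_*$ is stable.*
2. *Condition (L) and condition (iii) of Theorem 5 hold.*
3. *There are $T,r>0$ such that, for all large $N$ and all $\mathbf b\in\mathcal A^N$ with $\|\mathbf b-\mathbf a_*\|\le r$, every solution of*
$$\partial\mathbf v=-\mathbf v+J[f(\mathbf b+\mathbf v)-f(\mathbf b)]\tag{C1}$$
*with $\|\mathbf v(0)\|\le r$ satisfies $\|\mathbf v(T)\|\le\frac12\|\mathbf v(0)\|$.*

*Proof of 1⇒2.* By dominated convergence and Gronwall's inequality, the directional derivatives of the flow at $a_*$ are given by the linearized flow. This proves (L).

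Now add a small forcing $\eta$ to (3), start at $a_*$, and put $v=a-a_*$. For a suitable $T_0$, stability and Gronwall's inequality give

$$\|v(t+T_0)\|\le\tfrac12\|v(t)\|+C\|\eta\|_{L^2[t,t+T_0]}.$$

Summing over time windows gives $\|v\|_T\le K\|\eta\|_T$, with $K$ independent of $T$.

Take a scalar solution $v$ of (8). Put $\delta=f'(b)$, $y=f(b+v)-f(b)$ and $\tilde v=v-h$. Then

$$\tilde v=[\hat\Lambda/(w-\hat\Lambda\delta)](y-\delta\tilde v).$$

Choose events $S_n$ of probability $\varepsilon_n^2\to0$ on which $|a_*-b|\le1/n$. Define $v_n=[R\mathcal J]\big((y-\delta\tilde v)1_{S_n}\big)$, so that

$$\partial v_n=-v_n+\mathcal J\big(dv_n+(y-\delta\tilde v)1_{S_n}\big),\qquad v_n(0)=0.$$

By (B2) and Cauchy's formula on a large circle, $v_n=\tilde v1_{S_n}+\varepsilon_nz_n$, where $z_n(t)$ is bounded in $L^4$ up to $o(1)$ in $L^2$. Consequently,

$$f(a_*+v_n)-f(a_*)-dv_n=\big(f(b+\tilde v)-f(b)-\delta\tilde v\big)1_{S_n}+o(\varepsilon_n).$$

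Thus $a_*+v_n$ solves (3) with forcing $\mathcal J\big((f(b+v)-f(b+\tilde v))1_{S_n}\big)+o(\varepsilon_n)$. This forcing has norm at most $C\varepsilon_n\|h\|_T+o(\varepsilon_n)$. Applying the bound for forced solutions and dividing by $\varepsilon_n$ gives $\|\tilde v\|_T\le CK\|h\|_T$. This proves (iii).

*Proof of 2⇒3.* If 3 fails for a given $T$, there are counterexamples along a subsequence with $\|\mathbf b-\mathbf a_*\|\to0$ and $\varepsilon=\|\mathbf v(0)\|\to0$. We exclude them for large $T$. Below, $K$ denotes constants independent of $T$ and of the counterexamples.

Put $D=\operatorname{diag}f'(\mathbf b)$. By (L), the linearized flow in $H$ has norm at most $1/4$ at some time. By Proposition A(a), the flow of $-1+JD$ has norm at most $1/2$ at that time for large $N$. It therefore decays exponentially, uniformly in $N$. With $\mathbf n=f(\mathbf b+\mathbf v)-f(\mathbf b)-D\mathbf v$, we have

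$$\mathbf v=\mathbf h+[(w-JD)^{-1}J]\,\mathbf n,\qquad\|\mathbf h\|_T\le K\varepsilon,\tag{C2}$$

$$\|\mathbf v\|_T+\sup_{t\le T}\|\mathbf v(t)\|\le K(\varepsilon+\|\mathbf n\|_T).\tag{C3}$$

Integrating (C1) and using Gronwall's inequality gives $\sum_i\sup_{t\le T}v_i(t)^2\le C_TN\varepsilon^2$. Hence the set $S=\{i:\sup_{t\le T}|v_i|>\sqrt\varepsilon\}$ is null. Outside $S$ we have $|n_i|\le C\sqrt\varepsilon|v_i|$, so $\mathbf n=1_S\mathbf n+o(\varepsilon)$.

The series defining the filter in (C2) converges on $[0,T]$ uniformly in $N$. Apply Proposition A(b) to each term and use (B3). For $i\in S$ this gives

$$v_i=h_i'+[\hat\Lambda/(w-\hat\Lambda D_{ii})]\,n_i,\qquad\|\mathbf h'\|_T\le K\varepsilon+o(\varepsilon).$$

Applying $[1-D_{ii}\hat\Lambda/w]$ turns this into (8), with $b=b_i$ and input $[1-D_{ii}\hat\Lambda/w]h_i'$. Condition (iii), summed over $S$, gives $\|1_S\mathbf v\|_T\le K\varepsilon$ for large $N$. Hence $\|\mathbf n\|_T\le K\varepsilon$, and the left side of (C3) is at most $K\varepsilon$.

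Some $t_0\le T$ therefore satisfies $\|\mathbf v(t_0)\|\le K\varepsilon/\sqrt T$. Restarting the argument at $t_0$ gives $\|\mathbf v(T)\|\le K^2\varepsilon/\sqrt T$. This is below $\varepsilon/2$ for large $T$.

*Proof of 3⇒1.* On bounded time intervals, the network flow started from a representative represents the flow in $H$, uniformly in time. For $\gamma>0$ this follows step by step. For $\gamma=0$ it follows by Euler approximation, since both vector fields are uniformly Lipschitz. Now take $\mathbf b=\mathbf a_*$ in (C1), let $N\to\infty$, and iterate the contraction. ∎

*Proof of Theorem 1.* The finite-time statement just used gives (5) with the times restricted to any bounded interval.

The vector $\mathbf v=\mathbf a-\mathbf a_*$ solves (C1) with $\mathbf b=\mathbf a_*$, up to the constant forcing $Jf(\mathbf a_*)-\mathbf a_*=o(1)$. Proposition C therefore gives

$$\|\mathbf v(t+T)\|\le\tfrac12\|\mathbf v(t)\|+o(1)$$

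whenever $\|\mathbf v(t)\|\le r$. The $o(1)$ is independent of $t$.

Given $\eta<r/2$, choose $t_*$ with $\|a(t)-a_*\|\le\eta$ for all $t\ge t_*$. Iteration gives $\sup_{t\ge t_*}\|\mathbf v(t)\|\le C\eta+o(1)$. Replacing each $t_j$ by $\min(t_j,t_*)$ thus changes both laws in (5) by at most $C\eta+o(1)$. Letting $\eta\to0$ proves (5).

Finally, let $\mathcal A=\mathbb R$ and put $F(\mathbf b)=\mathbf b-Jf(\mathbf b)$. Linearizing statement 3 shows that $\|F'(\mathbf b)^{-1}\|\le K$ on the ball of radius $r$ about $\mathbf a_*$. The curve

$$\dot{\mathbf b}=-F'(\mathbf b)^{-1}F(\mathbf a_*),\qquad \mathbf b(0)=\mathbf a_*,$$

reaches a zero of $F$ at time one, after travelling a distance $o(1)$. Statement 3, applied at this zero, gives exponential convergence. ∎

## Appendix D: Proofs of Theorems 3–5

*Proof of Theorem 3.* The response $r(j,l)=\partial a^j/\partial\phi^l$ satisfies

$$r(j+1,l)=(1-\gamma)r(j,l)+\gamma\delta_{jl}+\gamma\sum_{l<i<j}\Lambda(j,i)f'(a^i)r(i,l).$$

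Also $G(j,l)=\mathbb E[f'(a^j)r(j,l)]$ and $\Lambda=\alpha G+G\Lambda$. The slopes $f'(a^j)$ are bounded and converge to $d$ in $L^2$. By induction on the lag, $r$, $G$ and $\Lambda$ are bounded and converge at each fixed lag.

The generating series of the limits, in powers of $(1-\gamma+\gamma w)^{-1}$, obey $w\hat r=1+\hat\Lambda d\hat r$, $\hat G=\mathbb E[d\hat r]$ and $\hat\Lambda=\alpha\hat G+\hat G\hat\Lambda$. This is (6). If $a_*$ is stable, Proposition C and Lemma B show that $\hat\Lambda$ is analytic near $\Omega$. This gives exponential decay. ∎

*Proof of Theorem 4.* Put $u=(\sqrt\alpha+V^*)x_*$. Since $x_*$ is a function of $Vu$, we have $V^*x_*=Uu$ for some number $U$. Hence $(1-U)u=\sqrt\alpha x_*$, so $U\ne1$ and

$$\phi_*=\frac{\sqrt\alpha\,\|x_*\|}{1-U}\,Z.$$

Substitution into $a_*=\mathcal Jx_*$ gives the stated form and (7), for almost every $y$ and with $U=\mathbb E[x_*\phi_*]/\sigma^2$.

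The next argument parallels Bolthausen's derivation of the de Almeida–Thouless condition [7]. Expand $\hat x$ in normalized Hermite polynomials of $Z$, with coefficients $c_j$. Put $\psi(\varrho)=\sum_jc_j^2\varrho^j$ and $\varrho_k=\|\mathbb E[\hat x|\mathcal F_k]\|^2$, with $\varrho_{-1}=0$.

The variable $V\mathbb E[\hat x|\mathcal F_k]$ is $\mathcal F_{k+1}$-measurable, and the remainder of $Z$ is independent of $\mathcal F_{k+1}$. Therefore $\varrho_{k+1}=\psi(\varrho_k)$. By martingale convergence, $\varrho_k\to1$. If $\psi'(1)>1$, some $\varrho<1$ would satisfy $\psi(\varrho)<\varrho$, and it would bound all $\varrho_k$. Hence $\sum_jjc_j^2\le1$.

It follows that $g$ has a locally absolutely continuous version with $\sigma^2\mathbb Eg'^2\le\mathbb Eg^2$. This is the stated inequality. Integration by parts gives $U=\mathbb Eg'$.

The continuous function $A(y)=y+\Lambda_*g(y)$ now satisfies $A(y)-\Lambda_*f(A(y))=y$ for all $y$. So $A$ is injective and has no finite limit at $\pm\infty$. It is thus a homeomorphism, and its inverse is $a\mapsto a-\Lambda_*f(a)$.

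Finally, $g'=d/(1-\Lambda_*d)$ almost surely. If $a_*$ is stable, then at $w=1$,

$$\hat G-U=(\hat\Lambda-\Lambda_*)\,\mathbb E[\chi g']=(\hat G-U)\,\frac{\alpha\,\mathbb E[\chi g']}{(1-\hat G)(1-U)}.$$

By the Cauchy–Schwarz inequality, the last fraction has modulus at most $\sqrt{\kappa(1)}<1$. Hence $\hat G(1)=U$. ∎

*Proof of Theorem 5.* By Proposition C and Lemma B, it suffices to show, under (i), that (ii) is equivalent to injectivity of $w-\mathcal Jd$ on $\Omega$. The operators $\mathcal Jd$ and $d\mathcal J$ have the same nonzero eigenvalues. We therefore consider $wy=d\mathcal Jy$, that is, $y=\chi(\mathcal J-\hat\Lambda)y$.

Let $\perp$ denote projection off $\hat x$. The variable $Vy^\perp$ is centered and independent of $Z$. Hence

$$V^*\chi Vy^\perp=\hat Gy^\perp,\qquad\|\theta\chi Vy^\perp\|=\sqrt\kappa\,\|y^\perp\|.$$

Also, $V^*$ maps functions of $Z$ to multiples of $\hat x$. Put $\mu=\mathbb E[ey]$ and $k=(V^*y)^\perp-\theta\hat Gy^\perp$. Expanding $\mathcal J$ gives

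$$(\mathcal J-\hat\Lambda)y=e^\top B\mu+\theta Vy^\perp+(V+\sqrt\alpha)k.\tag{D1}$$

Suppose that $y$ is an eigenvector. Multiply (D1) by $\chi$, apply $V^*$ and project off $\hat x$. The result is $k=\theta(V^*\chi k)^\perp$. This map has norm at most $\sqrt\kappa<1$, so $k=0$ and

$$y=\chi e^\top B\mu+\theta\chi Vy^\perp.\tag{D2}$$

Taking expectations against $e$ gives $\mu=\mathbb E[\chi ee^\top]B\mu$. If $\mu=0$, then (D2) forces $y=0$. Hence the determinant vanishes.

Conversely, suppose that $\mu=\mathbb E[\chi ee^\top]B\mu$ has a nonzero solution. Solve (D2) by contraction. The solution has $\mathbb E[ey]=\mu$ and $k=0$, so it is an eigenvector by (D1). ∎

## Appendix E: Proof of Theorem 2

The operator $\mathcal J_0=\mathbb E+VV^*$ is an orthogonal projection. Its range consists of Gaussian variables, not necessarily centered, and $\|\mathcal J-\mathcal J_0\|\le2\sqrt\alpha$.

### 1. Small load

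Put $d_0=f'(m_0)$. Let $h$ be the secant slope of $f$ between two elements of the ball of radius $r$ about $m_0$ in $H$. By Hölder's inequality,

$$\|\mathcal Jh-d_0\mathcal J_0\|\le C\sqrt\alpha+3^{1/4}\|h-d_0\|_{L^4}\le C(\sqrt\alpha+\sqrt r).$$

The operator $d_0\mathcal J_0$ is self-adjoint with spectrum outside $\Omega$. For small $r$ and $\alpha$, the flow is therefore a strict contraction on the ball. The vector field at $m_0$ is $O(\sqrt\alpha)$, so the ball is invariant for small $\alpha$. It contains a unique equilibrium, which is stable.

Since $V^*$ annihilates functions of $s$, the zero-load equation is (3) at $\alpha=0$. By continuity in $\alpha$ over a bounded time interval, the trajectory enters the ball.

To see that the limit is history-free, take $(m,U,q)$ near $(m_0,d_0,m_0^2)$. Define $\Lambda_*$ and $g$ by (7), and set $\sigma^2=\alpha q/(1-U)^2$. Consider the map

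$$(m,U,q)\mapsto\Big(m+\frac{\mathbb Eg-m}{1-d_0},\ \mathbb Eg',\ \mathbb Eg^2\Big).$$

At $\alpha=0$, it sends a small box with half-sides $\varepsilon,C\varepsilon,C\varepsilon$ into its interior. By Brouwer's theorem, it has a fixed point for small $\alpha$. For these parameters, $x\mapsto g(m+\sqrt\alpha Vx/(1-U))$ is a contraction of the sphere $\|x\|^2=q$. Its fixed point gives a history-free equilibrium $\mathcal Jx$ in the ball, which must be $a_*$.

For (1), we have $f'>-6$, so $x\mapsto0.9x+0.1f(x)$ is increasing. Where $x>0$ and $f(x)>0$, the ratio $f(x)/x$ has negative derivative and falls from above $1$ to $0$. There is thus one positive fixed point $m_0$. It attracts all positive initial values, and $-6<f'(m_0)<1$. This proves (a).

### 2. Loads up to 0.15

We use a version of the circle criterion [20]. First take $a(0)=1$. The function $n(x)=f(x)-6+5x$ has slope in $[0,20]$ and vanishes for $x\ge0.31$. Write $a=\bar a+v$, where

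$$\bar a(t)=1+\frac{\mathcal J-1}{1+5\mathcal J}\big(1-e^{-(1+5\mathcal J)t}\big)1,\qquad v=\mathcal Tn(a),\qquad\mathcal T=[\mathcal J/(w+5\mathcal J)].$$

Note that $-\alpha\le\mathcal J\le1+2\sqrt\alpha$.

*The linear part.* On the orthonormal vectors $V^j1$, the operator $\mathcal J$ acts as $1+\sqrt\alpha(V+V^*)$. The spectral measure of $1$ is therefore the semicircle law $\nu$ with mean $1$ and variance $\alpha$. Hence $\bar a(t)$ is Gaussian, and

$$\|\bar a(t)-1\|^2\le\int\frac{(\lambda-1)^2}{(1+5\lambda)^2}\,d\nu=\frac\alpha{36}\sum_{j\ge0}(2j+1)\mathrm{Cat}_{j+1}\Big(\frac{25\alpha}{36}\Big)^j<0.094^2.$$

Here we used the bound $(2j+1)\mathrm{Cat}_{j+1}\le\frac{25}{16}4^j$, $j\ge1$, for the Catalan numbers. It follows that $\bar a(t)\ge1-0.094\sqrt{1+Z_+^2}$ for some standard Gaussian $Z$. Let $\varphi$ be its density. Using $\mathbb E(Z-z)_+^2\le2\varphi(z)/z^3$ at $z=7.27$, we obtain

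$$\|(0.31-\bar a)_+\|\le8\cdot10^{-9},\qquad\mathbb P(\bar a<0.37)\le\mathbb P(Z>6.6)<10^{-10}.\tag{E1}$$

*Feedback on rare events.* For a unit vector $y\in\ker\mathcal J_0$, the matrix of $\mathcal J$ in the basis $V^jy$ is tridiagonal. Its diagonal is $(0,1,1,\dots)$ and its off-diagonal entries are $\sqrt\alpha$. The spectral measure of $y$ is thus the centered Marchenko–Pastur law

$$\mu=(1-\alpha)\delta_{-\alpha}+\frac{\alpha}{\lambda+\alpha}\,\nu.$$

Weight all signals by $e^{0.05t}$. Put $p(\lambda)=0.95+5\lambda$ and $p_0=p(-\alpha)\ge0.2$. At frequency $\omega$, the symbol of $\mathcal T$ becomes $\mathcal J/(i\omega+p(\mathcal J))$, which has norm at most $0.75$. Since $\mu$ has mean zero, its compression to $\ker\mathcal J_0$ is a scalar with real part

$$\int_{\lambda>0}\lambda\Big(\frac p{p^2+\omega^2}-\frac{p_0}{p_0^2+\omega^2}\Big)d\mu\le\sup_{\lambda>0}\frac{\alpha\lambda}{(\lambda+\alpha)(p+2p_0)}\le\frac\alpha{(\sqrt{5\alpha}+\sqrt{1.35})^2}<0.0365.$$

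For the first inequality, note that the bracket is positive only if $\omega^2>pp_0$. It is then at most $(p-p_0)/(p^2+pp_0)\le1/(p+2p_0)$.

If $y$ is supported on an event of probability at most $10^{-8}$, Hölder's inequality and the Gaussian eighth moment give $\|\mathcal J_0y\|\le105^{1/8}10^{-3}\|y\|\le0.002\|y\|$. For signals with this property at each time, the weighted inner product on any interval $[0,t]$ satisfies

$$\langle y,\mathcal Ty\rangle\le(0.0365+2\cdot0.75\cdot0.002)\|y\|^2\le0.04\|y\|^2.\tag{E2}$$

*The trajectory.* Suppose that $\mathbb P(a<0.31)\le5\cdot10^{-9}$ on $[0,t]$. Pointwise,

$$n(a)^2/20\le n(a)v+|n(a)|(0.31-\bar a)_+.$$

By (E2), $\|n(a)\|\le100\|(0.31-\bar a)_+\|$ in the weighted norm. Also, $|\lambda|/\sqrt{2p(\lambda)}\le0.41$ on the spectrum of $\mathcal J$. The spectral theorem, the Cauchy–Schwarz inequality in time, and (E1) give

$$\|v(t)\|\le0.41\cdot100\cdot\sqrt{10}\cdot8\cdot10^{-9}<1.1\cdot10^{-6}.$$

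Therefore

$$\mathbb P(a(t)<0.32)\le10^{-10}+\|v(t)\|^2/0.05^2<10^{-9}.$$

By Chebyshev's inequality, every $a'$ within $6\cdot10^{-7}$ of $a(t)$ has $\mathbb P(a'<0.31)<5\cdot10^{-9}$. By continuity, the supposition holds for all $t$.

*Convergence and stability.* Take two solutions that satisfy this supposition. Their differences obey $(\Delta n)^2/20\le\Delta n\,\Delta a$ and

$$\Delta a=e^{-(1+5\mathcal J)t}\Delta a(0)+\mathcal T\Delta n.$$

By (E2), the weighted norm of $\Delta n$ is at most $C\|\Delta a(0)\|$. Hence

$$\|\Delta a(t)\|\le Ce^{-0.05t}\|\Delta a(0)\|.$$

Applied to time shifts of the bounded trajectory, this proves convergence to an equilibrium with $\mathbb P(a_*<0.32)\le10^{-9}$. By the same continuity argument, the estimate extends to solutions starting within a fixed distance of $a_*$ or of $1$. The first case gives stability. The second covers $a(0)=s$, because $\|s-1\|^2=2(1-M^0)$. This proves (b). ∎
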